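# The Cost of Precision in Lifted Inference with Random Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Gogate evaluate their Rao-Blackwellised lifted sampler by observing a random tenth of the ground atoms of a Markov logic network and plotting log variance against time. We ask what the best possible curve is, over all algorithms, and answer the question for the Friends, Smokers and Asthma network. On $n$ entities, $Kn$ correct bits of the partition function can be computed in time $n^{O(K)}$. Under the randomised Exponential Time Hypothesis, time $n^{\Omega(K)}$ is necessary, even though the weights are fixed and the evidence is random. Hence the best log relative variance attainable in time $n^t$ is $-\Theta(tn)$. Computing $n^{1+\delta}$ bits is NP-hard on average for every $\delta>0$. A simple Rao-Blackwellised estimator attains the optimal rate, whereas Rao-Blackwellising by the schematic's cost bound leaves exponentially large relative variance.

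## 1 Introduction

Lifted inference saves work by counting interchangeable entities, and evidence makes entities distinguishable. For this reason, the lifted And/Or schematics of Smith and Gogate [14] describe a model together with its evidence. A schematic predicts the cost of exact search, and their importance sampler switches to exact search once the prediction falls below a budget. Their experiments set a random 10% of the ground atoms to True and record how the variance falls with time.

Random evidence on a binary predicate distinguishes all entities, so the schematic predicts an exponential cost. That prediction concerns one family of exact algorithms. It does not tell us how much accuracy a given amount of time can buy on these inputs.

Earlier work does not settle this. Binary evidence is #P-hard in the worst case [16]. It is tractable when its Boolean rank [15] or treewidth [10] is bounded, and dense random evidence has neither property. Approximation hardness for bipartite spin models [12] uses adversarial weights. Average-case hardness is known for exact clique counts [2, 9] and for the exact partition function of a spin glass with Gaussian couplings [5]. Average-case hardness of high-precision approximation is known for random quantum circuits [3], where the instance can be perturbed continuously. We know of no matching upper and lower bounds on the cost of inference as a function of precision under random evidence. Our contributions are as follows.

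1. For the Friends, Smokers and Asthma network with random evidence, we show that $Kn$ bits of the partition function cost $n^{\Theta(K)}$ time. The lower bound assumes the randomised Exponential Time Hypothesis and applies to all algorithms.
2. We show that computing $n^{1+\delta}$ bits in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The exact answer can have order $n^2$ bits, so a vanishing fraction of them is already hard.
3. We determine the optimal log variance as a function of polynomial running time, up to a constant factor, and give an unbiased estimator that attains it.

## 2 Background and Terminology

**The Network.** A Markov logic network [13] gives each world the weight $\exp(\sum_i w_iN_i)$, where $N_i$ counts the true groundings of clause $i$. The benchmark's clauses are not printed in [14], so we use their usual form, over the domain $[n]$:

- $w_1$: $\mathit{Asthma}(x)\wedge \mathit{Friends}(x,y)\Rightarrow\neg \mathit{Smokes}(y)$
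- $w_2$: $\mathit{Smokes}(x)\wedge \mathit{Friends}(x,y)\Rightarrow \mathit{Smokes}(y)$
- $w_3$: $\mathit{Asthma}(x)\Rightarrow\neg \mathit{Smokes}(x)$
- $w_4$: $\mathit{Smokes}(x)\Rightarrow \mathit{Cancer}(x)$

Fix any weights with $w_1>0$, $w_2\ge0$ and $w_1\ne w_2$, such that each $a_i=e^{-w_i}$ is rational. The first clause alone is a special case.

**Random Evidence.** Fix a rational $p\in(0,1)$. Each ground atom, including each Friends atom, is observed to be True independently with probability $p$. This is our formalisation of the protocol of [14], where $p=0.1$.

Let $A_0$ and $S_0$ be the sets of observed asthmatics and smokers, and let $B=A_0\cap S_0$. Let $G_{xy}\in\{0,1\}$ indicate that $\mathit{Friends}(x,y)$ is observed. An entity is *blank* if none of its unary atoms is observed. The *free atoms* are the unobserved Asthma and Smokes atoms.

Put $b_i=(1+a_i)/2$ and $q_i=a_i/b_i$. Then $q_1<1$ and $q_1\ne q_2$. Sum out Friends and Cancer, noting that a pair $(x,y)$ cannot violate both of the first two clauses. Up to an easily computed factor, the partition function is $Z=\sum_{A\supseteq A_0,\,S\supseteq S_0}W(A,S)$, where

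$$W(A,S)=\prod_{x,y}\big(b_1q_1^{G_{xy}}\big)^{A_xS_y}\big(b_2q_2^{G_{xy}}\big)^{S_x(1-S_y)}\prod_x a_3^{A_xS_x}d_x^{S_x}.\tag{1}$$

Sets are identified with their indicator vectors. The factor $d_x$ is $1$ if $\mathit{Cancer}(x)$ is observed and $b_4$ otherwise.

**Precision.** An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. An algorithm *attains $Kn$ bits* if its output satisfies $|\hat Z/Z-1|\le 2^{-Kn}$ w.h.p. over the evidence and its own coins.

**Hardness Assumption.** The randomised Exponential Time Hypothesis (rETH) says that, for some $\gamma>0$, 3-SAT on $m$ variables has no bounded-error algorithm running in time $O(2^{\gamma m})$. We use its standard consequence for cliques [4]: there is $c_0>0$ such that, for every sufficiently large fixed $s$, no bounded-error algorithm detects $s$-cliques in $k$-vertex graphs in time $O(k^{c_0s})$.

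## 3 Searching Around the Ground State

Although the evidence destroys symmetry, it concentrates nearly all the weight on one assignment. We organise the search by distance from that assignment, as in the low-temperature expansions of statistical physics.

**Definition** The *ground state* is $(A_0,S^*)$. If $w_1>w_2$, set $S^*=S_0$ and $\epsilon=1$. Otherwise set $S^*=[n]$ and $\epsilon=-1$. Let $W^*$ be the weight of the ground state. For a set $F$ of free atoms, let $W^*\omega(F)$ be the weight after flipping the atoms in $F$. Write $\bar Z=Z/W^*=\sum_F\omega(F)$.

Since $\ln W$ is quadratic in the atoms,

$$\omega(F)=\prod_{i\in F}\lambda_i\prod_{\{i,j\}\subseteq F}J_{ij},\qquad |\ln J_{ij}|=O(1).$$

Two Asthma atoms have $J=1$. The coupling of $\mathit{Smokes}(v)$ and $\mathit{Smokes}(v')$ depends only on $G_{vv'}$ and $G_{v'v}$. For $u\ne v$, the coupling of $\mathit{Asthma}(u)$ and $\mathit{Smokes}(v)$ is $\beta q^{G_{uv}}$, where $\beta=b_1^\epsilon$ and $q=q_1^\epsilon\neq1$. For blank $u$ and $v$,

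$$\begin{aligned}\lambda_{\mathit{Asthma}(u)}&=L_A\,q_1^{\sum_{y\in S^*}G_{uy}},\\ \lambda_{\mathit{Smokes}(v)}&=L_S\Big(q_1^{\sum_{x\in A_0}G_{xv}}\;q_2^{\sum_{y\notin S^*,\,y\ne v}G_{vy}-\sum_{x\in S^*,\,x\ne v}G_{xv}}\Big)^{\epsilon}.\end{aligned}\tag{2}$$

Here $L_A$ and $L_S$ are products of integer powers of the $a_i$ and $b_i$, and depend only on the unary evidence.

**Definition** Evidence is *typical* if the following conditions hold, where $D_{xy}=G_{xy}-p$.

- (T1) The sizes of $A_0$, $S_0$, $B$ and the set of blank entities are within $n^{2/3}$ of their means.
- (T2) Every row and every column of $D$, summed over $A_0$, over $S^*$ or over $[n]\setminus S^*$, has absolute value at most $n^{2/3}$.
- (T3) The spectral norm of $D$ is at most $n^{4/5}$.

**Lemma 3.1** *Evidence is typical w.h.p. There are constants $C,c>0$ such that, for large $n$, typical evidence and every $F$,*
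$$e^{-Cn|F|}\le\omega(F)\le e^{-cn|F|}.$$

**Lemma 3.2** *Fix $h\ge1$. For large $n$, typical evidence and $|F|\le\sqrt n$,*
$$\sum_{F'\ne\emptyset,\;F'\cap F=\emptyset}h^{|F'|}\,\omega(F\cup F')\le e^{-cn/2}\omega(F).$$
*In particular, $1\le\bar Z\le2$.*

Both lemmas are proved in Supplement A. They suggest summing a Hamming ball exactly and sampling the rest.

---

**Algorithm 1** Function ballEstimate

1. **Input:** the evidence and a radius $r\ge1$
2. $z=\sum_{|F|\le r}\omega(F)$
3. Draw a uniform subset $F$ of the $m$ free atoms
4. **if** $|F|>r$ **then** $z=z+2^m\omega(F)$
5. **return** $\hat Z=W^*z$

---

**Theorem 3.3** *Algorithm 1 is unbiased and runs in time $(2n)^r\,\mathrm{poly}(n)$. For large $n$ and typical evidence, its output always satisfies $|\hat Z/Z-1|\le4^ne^{-crn/2}$. Hence $Kn$ bits can be attained in time $n^{O(K)}$, for any $K=K(n)\ge1$.*

Proof: Unbiasedness and the running time are immediate, since $m\le2n$. By Lemma 3.1, the sets with $|F|>r$ have total weight at most $\sum_{d>r}(2ne^{-cn})^d\le e^{-crn/2}$. The error in $z$ is at most $2^m$ times this, and $\bar Z\geq1$. For the last claim, take $r=\lceil2(K+2)/c\rceil$. ∎

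## 4 Complexity Analysis

We now show that the exponent in Theorem 3.3 has the right order. A reduction may not change the weights, and each evidence set it submits must look random. It must also isolate a chosen group of exponentially small terms of $\bar Z$ from the many larger ones. The following device makes this possible.

**4.1 Dials-** Entities in $B$ have no free atoms. A Friends atom joining one of them to a blank entity therefore acts on just one free atom.

**Definition** For a blank entity $u$, the *dial* of $\mathit{Asthma}(u)$ is $\sum_{y\in B}G_{uy}$, and the dial of $\mathit{Smokes}(u)$ is $\sum_{x\in B}G_{xu}$. To *set* a dial, or the sum of any other segment of $G$, is to redraw that segment uniformly among the vectors with the required sum.

**Lemma 4.1** *Given the unary evidence, the dials are independent $\mathrm{Bin}(|B|,p)$ variables, independent of the entries of $G$ outside their segments. Raising the dial of an atom $i$ by one multiplies $\lambda_i$ by a constant $\rho_i\ne1$, and changes no other $\lambda$ and no $J$. This constant is $\rho_A=q_1$ for Asthma atoms and $\rho_S=(q_1/q_2)^\epsilon$ for Smokes atoms.*

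Proof: The segments are disjoint. By (1), an extra one at $(u,y)$ with $y\in B$ multiplies $W$ by $q_1^{A_u}$. An extra one at $(x,u)$ with $x\in B$ multiplies $W$ by $q_1^{S_u}q_2^{1-S_u}$. ∎

**Example** Raise the dial of one atom $i$ by one. Then $\bar Z$ changes by exactly $(\rho_i-1)\sum_{F\ni i}\omega(F)$, so the difference cancels every term that omits $i$. A dial fluctuates on the scale $\sqrt n$, so the modified evidence still looks random.

**4.2 The Exponent-** Repeated differences isolate the terms that flip one atom in each of $2s$ chosen groups. These terms lie $O(sn)$ bits below the leading one, and their sum is a weighted count of bicliques. We combine this with the random splitting used in [2, 9] for counting cliques.

**Theorem 4.2** *Fix $s\ge2$ and $K\ge3Cs+2$. If an algorithm attains $Kn$ bits in time $O(n^t)$, then $s$-cliques in $k$-vertex graphs can be detected with bounded error in time $O(k^{5t+C'})$, where $C'$ is independent of $s$, $K$ and $t$.*

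The proof is in Supplement B.

**4.3 NP-Hardness-** That reduction makes $e^{\Theta(s^2)}$ queries, so it cannot handle large $s$. For the next theorem we instead encode each edge of a graph by many Asthma atoms. Their random interactions average to the desired edge term.

**Theorem 4.3** *If a polynomial-time algorithm attains $n^{1+\delta}$ bits for some $\delta>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Supplement C.

**4.4 Overall Complexity-** Taking $s=\lfloor(K-2)/(3C)\rfloor$ in Theorem 4.2 gives $5t+C'\ge c_0s$ under rETH. Together with Theorem 3.3, this proves our main result.

**Theorem 4.4** *Assume rETH. There are constants $c_1,c_2>0$, depending only on $p$, the weights and the constant in rETH, with the following property. For every sufficiently large fixed $K$, one can attain $Kn$ bits in time $O(n^{c_2K})$, and no algorithm attains them in time $O(n^{c_1K})$. In particular, no polynomial-time algorithm attains $K(n)\,n$ bits with $K(n)\to\infty$.*

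## 5 An Application: Rao-Blackwellised Importance Sampling

For an unbiased estimator and given evidence, let $\mathcal V=\mathrm{Var}(\hat Z)/Z^2$.

**5.1 The Optimal Curve-** Theorem 4.4 translates directly into a statement about log variance and time.

**Corollary 5.1** *Assume rETH. There are $c_3,c_4>0$ such that, for every sufficiently large fixed $t$, some unbiased estimator running in time $O(n^t)$ has $\log_2\mathcal V\le-c_3tn$ w.h.p., and none has $\log_2\mathcal V\le-c_4tn$ w.h.p.*

Proof: For the first claim, use Algorithm 1 with $r=\lfloor t/2\rfloor$. For the second, Chebyshev's inequality shows that an estimator with $\mathcal V\le2^{-(2K+1)n}$ w.h.p. attains $Kn$ bits. Now apply Theorem 4.4. ∎

**5.2 Sampling on a Schematic-** The sampler of [14] extends lifted importance sampling [8] by solving exactly any subproblem whose predicted cost is at most a bound $cb\ge1$.

**Proposition 5.2** *With the uniform proposal, one run of this sampler has $\mathcal V\ge2^{(1-p-o(1))n}/cb-1$ w.h.p.*

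Proof: The probability that some transposition of entities preserves $G$ is at most $n^2(p^2+(1-p)^2)^{n-2}$. So w.h.p. all blocks are singletons after shattering, and each sampled atom is a fair coin.

Every free Asthma atom shares a ground clause with every free Smokes atom. If $a\geq 1$ and $a'\geq 1$ of them are left unsampled, they therefore lie in one exact subproblem. Its graph contains $K_{a,a'}$, so its predicted cost is at least $2^{\min(a,a')}$. Thus every run samples at least $(1-p-o(1))n-\log_2cb$ free atoms.

Let $I$ indicate that all sampled free atoms take their ground-state values. Then $\mathbb E[I]\le cb\cdot2^{-(1-p-o(1))n}$. Importance weighting gives $\mathbb E[\hat ZI]\ge W^*\ge Z/2$. By Cauchy–Schwarz, $\mathbb E[\hat Z^2]\ge Z^2/(4\,\mathbb E[I])$. ∎

With polynomial $cb$ and polynomially many runs, this sampler's relative variance is therefore exponentially large. Algorithm 1 also uses a uniform proposal, and its relative variance is exponentially small. The difference comes from which terms are summed exactly.

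## 6 Conclusions and Future Work

On this benchmark with random evidence, each additional factor of $n$ in running time buys $\Theta(n)$ bits of precision, and under rETH no algorithm achieves a better order. The results are asymptotic, and we have not tested them experimentally.

The constants in the two exponents do not match. The tight lower bound is proved only for fixed $K$ and success probability tending to one. The cases $w_1=0$ and $w_1=w_2$ are not covered. It would also be interesting to find the optimal curve for networks that have no isolated ground state.

# Supplementary Material

## A Proofs of Lemmas 3.1 and 3.2

Proof of Lemma 3.1: Conditions (T1) and (T2) follow from Hoeffding's inequality and a union bound. For (T3), apply Markov's inequality to $\mathbb E\|D\|^4\le\mathbb E\,\mathrm{tr}\big((DD^{\top})^2\big)=O(n^3)$.

One flip changes $\ln W$ by $O(n)$, which gives the lower bound on $\omega(F)$.

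For the upper bound, put $\kappa_i=-p\ln a_i-(1-p)\ln b_i$. This is strictly increasing in $w_i$ and vanishes at $w_i=0$. Hence $\kappa_1>0$, $\kappa_2\ge0$, and $\kappa_1-\kappa_2$ has sign $\epsilon$. With $\alpha=|A|/n$ and $\sigma=|S|/n$, equation (1) gives

$$-\ln W=n^2\Phi(\alpha,\sigma)-(\ln q_1)A^{\top}DS-(\ln q_2)S^{\top}D(\mathbf 1-S)+\text{unary terms},$$

where $\Phi(\alpha,\sigma)=\kappa_1\alpha\sigma+\kappa_2\sigma(1-\sigma)$.

Flip $d$ atoms of the ground state. The unary terms change by $O(d)$. The change in the terms involving $D$ has a linear part, which is $O(dn^{2/3})$ by (T2), and a quadratic part, which is $O(dn^{4/5})$ by (T3).

For the main term, write $\alpha_0=|A_0|/n$ and $\sigma_0=|S_0|/n$. Then

$$\begin{aligned}\Phi(\alpha,\sigma)-\Phi(\alpha_0,\sigma)&\ge\kappa_1\sigma_0(\alpha-\alpha_0),\\ \Phi(\alpha_0,\sigma)-\Phi(\alpha_0,\sigma_0)&\ge(\sigma-\sigma_0)(\kappa_1\alpha_0-\kappa_2\sigma_0),\\ \Phi(\alpha_0,\sigma)-\Phi(\alpha_0,1)&\ge(1-\sigma)(\kappa_2\sigma_0-\kappa_1\alpha_0).\end{aligned}$$

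Add the first line to the second if $\epsilon=1$, and to the third otherwise. Since $\alpha_0,\sigma_0=p+o(1)$, the main term grows by at least $(p\min(\kappa_1,|\kappa_1-\kappa_2|)-o(1))\,nd$. So any positive $c<p\min(\kappa_1,|\kappa_1-\kappa_2|)$ works. ∎

Proof of Lemma 3.2: We have $\omega(F\cup F')\le\omega(F)\omega(F')e^{O(|F||F'|)}$. The sum is therefore at most
$$\omega(F)\sum_{d\ge1}\big(2nh\,e^{-cn+O(\sqrt n)}\big)^d\le e^{-cn/2}\omega(F).$$
Taking $F=\emptyset$ gives the last claim. ∎

## B Proof of Theorem 4.2

Let $H$ be a graph on $k$ vertices, and put $n=k^5$. In this section, constants in $O(\cdot)$ may depend on $s$.

Sample *base evidence* from the true distribution. Looking only at its unary part, choose disjoint sets $U_1,\dots,U_s,V_1,\dots,V_s$ of $k$ blank entities each. Call these sets *parts*, and put $U=\bigcup U_i$ and $V=\bigcup V_j$. Let $R$ consist of the remaining $\Theta(n)$ blank entities.

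Identify $u\in U$ with $\mathit{Asthma}(u)$ and $v\in V$ with $\mathit{Smokes}(v)$. A *transversal* is a set of $2s$ atoms, one from each part.

**B.1 The Queries-** For $g\in\{0,1\}^{U\times V}$, form evidence $E(g)$ from the base in three steps.

1. Overwrite the $U\times V$ block of $G$ with $g$.
2. For each $u\in U$, set the sum over $\{u\}\times R$ so that the sum over $\{u\}\times(V\cup R)$ returns to its base value.
3. For each $v\in V$, set the sum over $R\times\{v\}$ so that the sum over $(U\cup R)\times\{v\}$ returns to its base value.

For $\eta\in\{0,1\}^{2s}$, form $E(g,\eta)$ from $E(g)$ by raising by one the dial of every atom in the parts selected by $\eta$. Abandon the run if a required sum is out of range.

**Lemma B.1** *If $g$ has independent Bernoulli$(p)$ entries and is independent of the base, then each $E(g,\eta)$ is within total variation distance $o(1)$ of random evidence.*

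Proof: After step 1, the evidence has exactly the right distribution. Condition on unary evidence satisfying (T1), and on the old and new blocks. The remaining steps shift $O(k)$ independent binomials, each with $\Theta(n)$ trials, by fixed amounts of size $O(k)$.

By unimodality, a unit shift moves such a binomial in total variation by its largest point probability, which is $O(n^{-1/2})$. The total is $O(k^2/\sqrt n)=o(1)$. ∎

We will make a bounded number of queries, all of this form. So w.h.p. the base and all queries are typical, and every answer has relative error at most $2^{-Kn}$. Assume this from now on.

**B.2 Recovering the Transversal Sum-** Let $\omega_g$ denote the flip weights of $E(g)$. The set $A_0$ contains no blank entity, and $S^*$ contains all of them or none. By (2), the values $\lambda_i$ for $i\in U\cup V$ therefore equal their base values. Hence

$$\Gamma(g):=\sum_{F\text{ transversal}}\omega_g(F)=\sum_{F=\{u_1,\dots,u_s,v_1,\dots,v_s\}}\chi(F)\prod_{i,j}q^{g_{u_iv_j}},\tag{3}$$

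where $\chi(F)$ is independent of $g$ and is a product of integer powers of the $a_i$ and $b_i$.

**Lemma B.2** *The answers on the $4^s$ queries $E(g,\eta)$ determine $\Gamma(g)$ exactly, in polynomial time.*

Proof: By Lemma 4.1,

$$\sum_\eta(-1)^{|\eta|}\bar Z\big(E(g,\eta)\big)=\sum_F\omega_g(F)\prod_{\text{parts }X}\big(1-\rho_X^{|F\cap X|}\big),$$

where $\rho_X$ is $\rho_A$ or $\rho_S$ as appropriate. Sets that miss a part contribute zero. The transversals contribute $(1-\rho_A)^s(1-\rho_S)^s\,\Gamma(g)$.

Every other contributing set properly contains a transversal, and its multiplier has absolute value $e^{O(|F|)}$. By Lemma 3.2, these sets contribute $O(e^{-cn/2})\Gamma(g)$ in total.

Each $\bar Z$ is known to within $2^{1-Kn}$, and $\Gamma(g)\ge e^{-2sCn}$ by Lemma 3.1. Since $K\ge3Cs+2$, we obtain $\Gamma(g)$ with relative error $e^{-\Omega(n)}$.

It remains to round. Fix $u_0\in U$ and $v_0\in V$. By (2) and (T2), every ratio $\lambda_u/\lambda_{u_0}$ or $\lambda_v/\lambda_{v_0}$ has the form $q_1^aq_2^{a'}$, with integers $a,a'=O(n^{2/3})$. The couplings belong to a fixed finite set of rationals. So $\Gamma(g)/(\lambda_{u_0}\lambda_{v_0})^s$ has size $e^{O(n^{2/3})}$ and a known denominator of size $e^{O(n^{2/3})}$. Its numerator is thus known to within $o(1)$, and rounding recovers it. ∎

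**B.3 From Random Blocks to an Arbitrary Matrix-** This step follows the method of [2, 9]. Fix a prime $\ell$ that divides no numerator or denominator of the $a_i$, the $b_i$ or $q-1$. Then every $\chi(F)$ is nonzero modulo $\ell$. Also fix an integer $L$ with $\ell\le pL\le L-\ell$.

Let $M\in\{0,1\}^{U\times V}$. Independently for each $(u,v)$, choose a random integer $h\in[0,L]$ satisfying
$$L+(q-1)h\equiv M_{uv}\pmod\ell,\qquad \mathbb E h=pL.$$
This is possible by mixing two members of the required residue class that bracket $pL$. Place $h$ ones uniformly at random among bits $g^1_{uv},\dots,g^L_{uv}$. Each bit is then Bernoulli$(p)$, and $\sum_l q^{g^l_{uv}}\equiv M_{uv}$.

For $\varphi:[s]^2\to[L]$, let $g^\varphi$ agree with $g^{\varphi(i,j)}$ on $U_i\times V_j$. Each $g^\varphi$ satisfies the hypothesis of Lemma B.1. Every term of (3) uses exactly one entry from each block $U_i\times V_j$, so

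$$\sum_\varphi\Gamma(g^\varphi)\equiv\sum_F\chi(F)\prod_{i,j}M_{u_iv_j}\pmod\ell.\tag{4}$$

We can therefore compute the right side with $4^sL^{s^2}$ queries.

**B.4 Detecting a Clique-** Identify each part with the vertex set of $H$. For $u\in U_i$ and $v\in V_j$, put $M_{uv}=1$ if either $i=j$ and they represent the same vertex, or $i\ne j$ and they represent adjacent vertices. Put $M_{uv}=0$ otherwise. The nonzero terms on the right of (4) then correspond to ordered $s$-cliques.

Multiply each row of $M$ by an independent fair bit. The right side of (4) becomes a multilinear polynomial of degree at most $s$ in these bits, with a distinct nonzero monomial for each ordered clique.

If there is no clique, the polynomial vanishes. Otherwise it is nonzero with probability at least $2^{-s}$. To see this, choose one of its monomials and fix all the other variables; a nonzero multilinear polynomial in $s$ bits remains.

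Hence $2^{s+2}$ repetitions decide the problem with bounded error. The number of queries is independent of $k$, and each costs $O(n^t)$ times a polynomial in $n$ of fixed degree. ∎

## C Proof of Theorem 4.3

Here we recover a whole polynomial from its values, following the interpolation approach to average-case hardness [1, 11].

**C.1 Two Tools-** The first is a standard second-moment bound, which lets us overwrite one dial out of many.

**Lemma C.1** *Let $\zeta_1,\dots,\zeta_M$ be independent. Suppose some of the indices $i$ have a target $z_i$ with $\Pr[\zeta_i=z_i]\ge\pi$. Choose $i$ uniformly, and overwrite $\zeta_i$ with its target if it has one. This changes the joint law by at most $(M\pi)^{-1/2}$ in total variation.*

Proof: The likelihood ratio is the average of $M$ independent variables, each equal to either $1$ or $\mathbf 1[\zeta_i=z_i]/\Pr[\zeta_i=z_i]$. It has mean 1 and variance at most $1/(M\pi)$. Apply Cauchy–Schwarz. ∎

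The second is a noisy form of the Berlekamp–Welch decoder (see [7]). A robust form appears in [3]. We have enough spare precision to use a linear program.

**Lemma C.2** *Fix a positive rational $\rho\ne1$. Let $P$ be a real polynomial of degree at most $m$, and let $T=10(m+1)$. Suppose we are given rationals $\xi$ and $y_0,\dots,y_{T-1}$ with $|y_t-P(\rho^t)|\le\xi$ for all but at most $T/5$ indices. Then the coefficients of $P$ can be computed to within $\xi e^{O(T^3)}$ in polynomial time.*

Proof: Put $d=T/5$ and $X=\max(\rho,1/\rho)^T$. By linear programming, find a monic polynomial $Y$ of degree $d$, with coefficients bounded in absolute value by $(1+X)^d$, and a polynomial $Q$ of degree at most $m+d$, such that
$$|Q(\rho^t)-y_tY(\rho^t)|\le\xi X^d\quad\text{for all }t.$$
A solution exists: let $Y$ vanish at $d$ nodes that include the bad ones, and let $Q=PY$.

For any solution, $|Q-PY|\le\xi e^{O(T^2)}$ at each good node, and there are more than $m+d$ good nodes. The nodes have size $e^{O(T)}$ and gaps at least $e^{-O(T)}$. Lagrange interpolation therefore bounds the coefficients of $Q-PY$ by $\xi e^{O(T^2)}$.

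Output the quotient of $Q$ by $Y$. It differs from $P$ by the quotient of $Q-PY$ by $Y$. Long division takes at most $m+1$ steps, each of which enlarges the coefficients by a factor of at most $e^{O(T^2)}$. ∎

**C.2 Choosing the Atoms-** Independent Set is NP-complete on cubic graphs [6], so Clique is NP-complete on regular graphs. Let $H$ be a $\Delta$-regular graph on $k$ vertices, and let $2\le s\le k$ be the clique size sought. Constants in $O(\cdot)$ are now independent of $k$ and $s$.

Create one *slot* for each vertex and $k^8$ slots for each edge. There are $m\le k^{10}$ slots in all. Put $n=k^\nu$ for a large constant integer $\nu>11/\delta$, and sample evidence. Looking only at its unary part, give each slot its own pool of $\Theta(n/m)$ blank entities.

For each vertex $j$, choose $v_j$ uniformly from its pool. Then, for each slot of an edge $\{j,j'\}$, choose $u$ uniformly among the members of its pool with $G_{uv_j}=G_{uv_{j'}}=1$. W.h.p. every such pool has $\Theta(n/m)$ candidates.

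Let $V$ consist of the Smokes atoms of the $v_j$, and let $U$ consist of the Asthma atoms of the chosen $u$. Apart from the two prescribed ones in each row, the entries of $G$ on $U\times V$ are independent Bernoulli$(p)$ variables.

**C.3 Setting the Dials-** Define $\Lambda_A$ and $\Lambda_S$ by replacing each sum in (2) with the integer part of its mean. For an atom $i$ with dial $\zeta_i$, write $\lambda_i=\lambda_i^\circ\rho_i^{\zeta_i}$. The factor $\lambda_i^\circ$ depends on no dial. Put
$$z_i=\big\lfloor\ln(\Lambda/\lambda_i^\circ)/\ln\rho_i\big\rfloor,$$
where $\Lambda$ is $\Lambda_A$ or $\Lambda_S$ as appropriate. Setting the dial to $z_i$ makes $\lambda_i=\Lambda_A$ exactly for an Asthma atom, and $\lambda_i=\Lambda_Se^{O(1)}$ for a Smokes atom.

Up to $O(1)$, the difference $z_i-p|B|$ is a sum of $O(n)$ independent, bounded, centred terms. Call $i$ *eligible* if $|z_i-p|B||\le C''\sqrt{n\ln k}$. For a suitable constant $C''$, Hoeffding's inequality makes each chosen atom eligible with probability at least $1-k^{-11}$. The two prescribed entries in a row affect the sum by only $O(1)$. So w.h.p. all chosen atoms are eligible.

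Let $T=10(m+1)$, which is at most $\sqrt n$ for large $\nu$. For $0\le t,t'<T$, form the query $E(t,t')$ by setting the dials of the eligible atoms of $U$ to $z_i+t$, and those of $V$ to $z_i+t'$. By Stirling's formula, each such target has binomial probability at least $\pi=n^{-1/2}k^{-O(1)}$, where the exponent of $k$ does not depend on $\nu$.

To compare a query with random evidence, first condition on the atoms outside the dial segments and on the $v_j$. The candidate pools and their targets are then fixed. Lemma C.1 removes the modifications in $U$ one slot at a time. Now drop the conditioning on the $v_j$, and remove the modifications in $V$ in the same way. The total variation distance is at most
$$O\big(m\sqrt{m/(n\pi)}\big)+o(1)=k^{O(1)}n^{-1/4}+o(1),$$
which is $o(1)$ for large $\nu$, uniformly in $t$ and $t'$.

**C.4 Decoding-** Let $\omega$ denote the flip weights of $E(0,0)$, which is typical w.h.p. By Lemma 4.1, $\bar Z(E(t,t'))=P(\rho_A^t,\rho_S^{t'})$, where
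$$P(x,y)=\sum_F\omega(F)\,x^{|F\cap U|}y^{|F\cap V|}=\sum_{i,j}P_{ij}x^iy^j.$$

Each query is typical and accurately answered with probability $1-o(1)$. By Markov's inequality, w.h.p. all but $T^2/25$ of the values of $P$ are obtained to within $2^{1-n^{1+\delta}}$. Then at most $T/5$ rows of the grid contain more than $T/5$ errors.

Apply Lemma C.2 to each row, returning zero if its program is infeasible. Then apply it to each coefficient across the rows. This gives every $P_{ij}$ to within $2^{-n^{1+\delta}}e^{O(m^3)}$.

For $i\le|U|$ and $j\le k$, Lemma 3.1 gives $P_{ij}\ge e^{-Cnm}$. Since $n^\delta\ge k^{11}$ and $m^3\le nm$, we know each of these coefficients to within a factor of 2. By Lemma 3.2, restricting the sum that defines $P_{ij}$ to $F\subseteq U\cup V$ also changes it by at most a factor of 2.

**C.5 Reading Off the Clique-** For $X\subseteq V$ with $|X|=s$, put $t_u(X)=\sum_{v\in X}G_{uv}$. For $Y\subseteq U$,
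$$\omega(X\cup Y)=\omega(X)\prod_{u\in Y}\Lambda_A\beta^sq^{t_u(X)},\qquad\omega(X)=\Lambda_S^se^{O(k^2)}.$$

Let $\theta-1$ be a mode of $\mathrm{Bin}(s-2,p)$, and let $\psi(t)=\ln(1+q^{t-\theta})$. Summing over $Y$, and then over the at most $2^k$ sets $X$, gives

$$\ln\Big(\Lambda_S^{-s}\sum_iP_{is}\,(\Lambda_A\beta^sq^\theta)^{-i}\Big)=\max_{|X|=s}\sum_{u\in U}\psi(t_u(X))+O(k^2).\tag{5}$$

All terms on the left are positive, so we can compute the left side to within $O(1)$.

Suppose the edge assigned to $u$ has $z$ endpoints in $X$. Then $\psi(t_u(X))$ has mean $f(z)=\mathbb E\,\psi(z+\mathrm{Bin}(s-z,p))$. Let $e(X)$ be the number of edges of $H$ inside $X$. Since $H$ is regular,

$$\mathbb E\sum_u\psi(t_u(X))=k^8\Big(\tfrac{k\Delta}2f(0)+s\Delta\big(f(1)-f(0)\big)+\mu\,e(X)\Big),\tag{6}$$

where, for $N\sim\mathrm{Bin}(s-2,p)$,
$$\mu=f(2)-2f(1)+f(0)=(1-p)^2\,\mathbb E\big[\psi(N+2)-2\psi(N+1)+\psi(N)\big].$$

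The bracket is nonnegative because $\psi$ is convex. At $N=\theta-1$, which has probability at least $1/k$, it equals $\ln\big((1+q)(1+q^{-1})/4\big)>0$. Hence $\mu=\Omega(1/k)$, and each edge inside $X$ adds $\Omega(k^7)$ to (6).

For fixed $X$, the sum $\sum_u\psi(t_u(X))$ has at most $k^{10}$ independent terms, each with range $O(k)$. By Hoeffding's inequality, it deviates from (6) by more than $k^{27/4}$ with probability $e^{-\Omega(k^{3/2})}$. A union bound covers all $X$.

Thus w.h.p. (5) determines $\max_{|X|=s}e(X)$ to within $o(1)$. The graph $H$ has an $s$-clique exactly when this integer equals $\binom s2$. Every step takes time polynomial in $k$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
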